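# Generating Near-Best Explanations in the Structural-Model Approach with an Oracle for Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to generate Halpern and Pearl's partial explanations when the contexts and their probabilities are described succinctly, as in a Bayesian network. Eiter and Lukasiewicz showed that merely recognizing a partial explanation is then $\Pi_4^P$-complete, and they left the optimization of explanatory power unanalyzed. We show that the exact problem is $\mathrm{NP}^{\mathrm{PP}}$-complete, and that most of this complexity disappears under approximation.

Suppose the agent does not already know the value of any variable allowed in the explanation. Then a randomized polynomial-time algorithm with an oracle for weak causes, that is, a $\Sigma_2^P$ oracle, finds with high probability a partial explanation whose power is within a factor $1-\varepsilon$ of the optimum. Every conjunction it returns satisfies the minimality condition exactly, whatever the random choices. Under the same assumption, an NP oracle suffices for binary models if the optimum is taken over explanations that are causes with non-negligible probability. With logarithmically many known variables, a $\Sigma_3^P$ oracle suffices. None of these oracles can be lowered by a level unless the polynomial hierarchy collapses. Finally, we give an oracle-free approximation scheme for primitive events in models with independent exogenous variables and bounded treewidth, in-degree, and domains.

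## 1 INTRODUCTION

A system for diagnosis or decision support is expected to find explanations of what it observes. Halpern and Pearl [14] defined explanations in terms of structural causal models. An agent is uncertain about the *context*, that is, the values of the background variables. An explanation is a minimal conjunction of facts that causes the observed event in every possible context where it holds. A *partial* explanation may fail in some of these contexts, and its *explanatory power* is the conditional probability that it does not fail.

**Example 1.1 (valves)** A tank has $k$ outlets. Independent fair bits $U_i$ and $R_i$ say whether valve $i$ was left open and whether pipe $i$ is cracked. The state of the valve is $A_i=U_i$. The tank leaks ($Y=1$) iff $A_i=R_i=1$ for some $i$. An agent who sees a leak considers $4^k-3^k$ contexts possible. For $k=2$, the fact $A_1=1$ holds in five of these and causes the leak in four. It is a partial explanation of power $4/5$.

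Eiter and Lukasiewicz [8] determined the complexity of these notions. When the contexts are listed in the input, the existence of an explanation is $\Sigma_3^P$-complete, one level above deciding a cause. They concluded that generating explanations cannot be reduced efficiently to SAT solvers, or to solvers for the second level of the polynomial hierarchy.

As the example shows, the contexts are usually too many to list. If they are described succinctly, recognizing a partial explanation is already $\Pi_4^P$-complete, and explanatory power adds a counting problem. The analysis in [8] stops at this point. We take it up, with the following results.

- Deciding whether a partial explanation of a given power exists is $\mathrm{NP}^{\mathrm{PP}}$-complete, for general and for binary models.
- If no variable allowed in the explanation has a known value, an instance can be compiled in randomized polynomial time into one $\exists\forall$ formula whose minimal models are all partial explanations. With high probability, they have power at least $(1-\varepsilon)\alpha$, and every partial explanation of power at least $\alpha$ contains one of them. Near-best explanations can therefore be generated with an oracle for weak causes. This is our main result.
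- Without known variables, an NP oracle suffices for binary models if we compete only with explanations that are causes with non-negligible probability. Logarithmically many known variables cost one more level for general models. All these oracle bounds are tight unless the polynomial hierarchy collapses.
- There is a fully polynomial-time approximation scheme for primitive events in models with independent exogenous variables and bounded treewidth, in-degree, and domains.

Our oracle algorithms never test Halpern and Pearl's minimality condition directly. It fails only when a proper subconjunction has no failing contexts beyond those of the whole conjunction. We estimate power by a hashing test that, for *every* hash function, accepts such a subconjunction whenever it accepts the whole. Minimality among the accepted conjunctions then implies the required condition.

## 2 PRELIMINARIES

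We follow the definitions of [8]. Every variable $Y$ has a finite domain $D(Y)$, and $D(Z)$ is the set of assignments to a set $Z$ of variables.

### 2.1 CAUSAL MODELS AND CAUSALITY

A causal model $M=(U,V,F)$ has exogenous variables $U$, endogenous variables $V$, and for each $Y\in V$ a function $F_Y$ of the parents of $Y$. The parent relation is acyclic, so each *context* $u\in D(U)$ determines values $Z(u)$ for all $Z\subseteq V$. The model is *binary* if all endogenous variables have two values.

An *event* is a Boolean combination of *primitive events* $Y=y$ with $Y\in V$. We write $\phi_x(u)$ if the event $\phi$ is true under $u$ after the variables assigned by $x$ have been forced to their values in $x$. A conjunction $X'=x'$ is a *weak cause* of $\phi$ under $u$ if:

**AC1.** Both $X'=x'$ and $\phi$ hold under $u$.

**AC2.** There are $W\subseteq V-X'$, $w\in D(W)$, and $\bar x\in D(X')$ such that (a) $\phi_{\bar xw}(u)$ is false, and (b) $\phi_{x'wz}(u)$ is true for all $Z\subseteq V-(X'\cup W)$, where $z=Z(u)$.

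The empty conjunction is never a weak cause, since (a) would contradict (b).

**Theorem 2.1 ([7])** *Deciding weak cause is $\Sigma_2^P$-complete, and NP-complete for binary models.*

### 2.2 EXPLANATION AND EXPLANATORY POWER

Fix a set $X\subseteq V$ of variables allowed in explanations. A *candidate* $\xi$ is a conjunction $X'=x'$ with $X'\subseteq X$, which we identify with its set of conjuncts. It is an *explanation* of $\phi$ relative to $\mathcal C\subseteq D(U)$ if:

**EX1.** $\phi$ holds throughout $\mathcal C$.

**EX2.** In every context of $\mathcal C$ where $\xi$ holds, it is a weak cause of $\phi$.

**EX3.** No proper subconjunction of $\xi$ satisfies EX2.

**EX4.** $\xi$ holds in some, but not all, contexts of $\mathcal C$.

Let $\phi$ hold throughout $\mathcal C$, and let $P$ be a distribution on $\mathcal C$. Let $\mathcal C_\xi^\phi$ be the largest subset of $\mathcal C$ relative to which $\xi$ is an explanation, if there is one. The *explanatory power* of $\xi$ is $P(\mathcal C^\phi_\xi\mid\xi)$. If it is defined and at least $\alpha>0$, then $\xi$ is an *$\alpha$-partial explanation*. A *partial explanation* is an $\alpha$-partial explanation for some $\alpha>0$.

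We use the following notation for all candidates.

- $\mathrm{Good}(\xi)$ is the set of $u\in\mathcal C$ under which $\xi$ is a weak cause of $\phi$.
- $\mathrm{Bad}(\xi)$ is the set of $u\in\mathcal C$ under which $\xi$ holds but is not a weak cause of $\phi$.
- The *support* of $\xi$ is $P(\mathrm{Good}(\xi))$.
- $\mathrm{pow}(\xi)=P(\mathrm{Good}(\xi))/P(\mathrm{Good}(\xi)\cup\mathrm{Bad}(\xi))$, or $0$ if the support is $0$.

A variable is *known* if it has the same value throughout $\mathcal C$. A candidate is *known* if it holds throughout $\mathcal C$.

**Example 2.1 (valves continued)** For $k=2$, neither valve is known. The candidate $A_1=1$ has one bad context, in which both valves are open and only pipe 2 is cracked. The candidate $A_1=1\wedge A_2=1$ has no bad context and is an explanation.

### 2.3 SUCCINCT INSTANCES

An *instance* consists of $M$, $X$, $\phi$, a set $\mathcal C$ throughout which $\phi$ holds, and weights $\omega:D(U)\to\mathbb N$ with total $\omega(\mathcal C)>0$. The distribution is $P(u)=\omega(u)/\omega(\mathcal C)$. The functions $F_Y$, membership in $\mathcal C$, and the binary representation of $\omega$ are given by Boolean circuits. This covers every Bayesian network on $U$ with rational entries, conditioned on observations.

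The size of the instance is $n$. We use an encoding in which $\omega(\mathcal C)$ and the number of candidates are at most $2^n$.

### 2.4 COMPLEXITY CLASSES

We use the levels $\Sigma_k^P$ and $\Pi_k^P$ of the polynomial hierarchy PH and the counting classes PP and #P. Recall that $\mathrm{PH}\subseteq \mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$ [21]. Moreover, the polynomial-length witnesses of any predicate in PH can be counted in $\mathrm{FP}^{\#\mathrm P}$ [22]. If $\Sigma_{k+1}^P\subseteq\mathrm{BPP}^{\Sigma_k^P}$, then PH collapses. This is the relativized form of the fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}=\mathrm{BPP}$ [26].

## 3 OVERVIEW OF RESULTS

### 3.1 PROBLEM STATEMENTS

All problems refer to succinct instances. Let $\mathrm{opt}$ be the largest power of a partial explanation, and let $\mathrm{opt}_\rho$ be the largest power of one with support at least $\rho$. Empty maxima are $0$. The parameters $\varepsilon,\delta,\rho$ are reciprocals of integers greater than 1.

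**Explanatory Power:** Compute the power of a given partial explanation.

**$\alpha$-Partial Explanation Existence:** Given a rational $\alpha\in(0,1]$, decide whether $\mathrm{opt}\ge\alpha$.

**Near-Best Explanation:** Given $\varepsilon$ and $\delta$, always return either a partial explanation or "none". If $\mathrm{opt}>0$, return with probability at least $1-\delta$ a partial explanation of power at least $(1-\varepsilon)\,\mathrm{opt}$. The time must be polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$.

**Near-Best Explanation with Support Bound:** The same, with $\mathrm{opt}_\rho$ in place of $\mathrm{opt}$ for a given $\rho$. The time may also be polynomial in $1/\rho$. The output itself need not have support $\rho$.

### 3.2 MAIN RESULTS

Table 1 gives the exact complexities (Theorem 4.10). Table 2 gives the oracles that suffice for approximation (Theorem 4.8). No entry of Table 2 can be lowered by a level unless PH collapses (Theorem 4.11).

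**Table 1: Exact Problems**

| Problem | general and binary case |
|---|---|
| Explanatory Power | in $\mathrm{FP}^{\#\mathrm P}$ and #P-hard |
| $\alpha$-Partial Explanation Existence | $\mathrm{NP}^{\mathrm{PP}}$-complete |

**Table 2: Oracles for Near-Best Explanations**

| Problem | known variables in $X$ | general case | binary case |
|---|---|---|---|
| Near-Best Explanation | none | $\Sigma_2^P$ | $\Sigma_2^P$ |
| with Support Bound | none | $\Sigma_2^P$ | NP |
| Near-Best Explanation | $O(\log n)$ | $\Sigma_3^P$ | $\Sigma_2^P$ |

The absence of known variables does not by itself make explanation easier. The hardness results of Table 1 hold without known variables in $X$. The instances in the $\Pi_4^P$-hardness proof of [8, Theorem 4.8] have none either.

Nor does Table 2 follow by sampling contexts and finding an explanation relative to the sample. The only good explanation may need exponentially many contexts to witness its minimality (Proposition 4.12).

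### 3.3 KNOWN VARIABLES

Known variables matter because of EX4. Shortening a candidate may leave a conjunction that the agent already knows, which does not count as an explanation. Eiter and Lukasiewicz identified this interaction as the source of their $\Sigma_3^P$-hardness result.

Our compilation (Theorem 4.6) applies to every instance, and each of its minimal models is a partial explanation or a known conjunction. Excluding the second outcome is $\Sigma_3^P$-hard already with one known variable.

### 3.4 RESTRICTED CASES

In [8], passing to binary models lowers every problem by one level. It has no such effect on Table 1 or on the first row of Table 2, where conditioning on a very rare fact can simulate a universal quantifier. A support bound removes this source of hardness.

Structural restrictions remove the need for an oracle altogether (Theorem 4.13). That result permits exponentially many contexts, explanations of any length, and any number of known variables.

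### 3.5 IMPLICATIONS FOR COMPUTATION

The negative conclusions of [8] about exact generation remain valid. However, if known variables are left out of $X$ and an arbitrarily small loss of power is accepted, then a solver for $\exists\forall$ formulas or for disjunctive logic programs [6] is enough. The compiled formula contains $O((n+\log(1/\delta))/\varepsilon^2)$ copies of a weak-cause test. For binary models with a support bound, a SAT solver is enough.

## 4 DERIVATION OF RESULTS

We first derive the upper bounds. Some constructions for the lower bounds are in Appendix A.

### 4.1 DOMINATION

Say that $\xi'$ *dominates* $\xi$ if $\xi'\subseteq\xi$ and $\mathrm{Bad}(\xi')\subseteq\mathrm{Bad}(\xi)$. This relation is reflexive and transitive. Part (b) of the next lemma reformulates [8, Lemma 4.3].

**Lemma 4.1**

*(a) If $\xi'$ dominates $\xi$, then $\mathrm{Good}(\xi')\supseteq\mathrm{Good}(\xi)$ and $\mathrm{pow}(\xi')\ge\mathrm{pow}(\xi)$.*

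*(b) A candidate $\xi$ is a partial explanation iff it has positive support, is not known, and is dominated by no other candidate. Its explanatory power is then $\mathrm{pow}(\xi)$.*

**Proof.** (a) If $u\in\mathrm{Good}(\xi)$, then $\xi'$ holds under $u$ and $u\notin\mathrm{Bad}(\xi')$. Hence $u\in\mathrm{Good}(\xi')$. Adding good contexts and removing bad ones cannot decrease pow.

(b) EX2 holds relative to $\mathcal C'\subseteq\mathcal C$ iff $\mathcal C'$ avoids $\mathrm{Bad}(\xi)$. EX3 and EX4 are preserved when contexts are added. Thus $\mathcal C_\xi^\phi$ is defined iff $\xi$ is an explanation relative to $\mathcal C-\mathrm{Bad}(\xi)$, and it then equals this set.

Relative to this set, EX3 says that $\mathrm{Bad}(\xi')\not\subseteq\mathrm{Bad}(\xi)$ for all $\xi'\subsetneq\xi$. EX4 says that $\mathrm{Good}(\xi)\ne\emptyset$ and that $\xi$ is not known. Finally, the contexts of this set in which $\xi$ holds are exactly the good ones. □

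Call a family of candidates *closed* if all its members have positive support and every candidate that dominates a member is a member. Minimality in a family refers to inclusion.

**Corollary 4.2** *Every minimal member of a closed family is a partial explanation or is known. If no variable in $X$ is known, then every minimal member is a partial explanation, and $\mathrm{opt}$ is the maximum of $\mathrm{pow}$ over all candidates.*

**Proof.** A minimal member is dominated by no other candidate, so Lemma 4.1(b) applies. It is nonempty because its support is positive, so it can be known only if $X$ contains a known variable. For the last claim, note that $\{\xi\mid \mathrm{pow}(\xi)\ge\alpha\}$ is closed for every $\alpha>0$, by Lemma 4.1(a). □

### 4.2 A TEST THAT RESPECTS DOMINATION

We now approximate $\{\xi\mid\mathrm{pow}(\xi)\ge\alpha\}$ by a family that is definable in $\Sigma_2^P$ and is still exactly closed. Put

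$$\gamma=\varepsilon/10,\qquad a=20/\gamma^2,\qquad b=(1-\alpha+5\gamma)\,a .$$

A *ticket* is a pair $(u,i)$ with $u\in\mathcal C$ and $1\le i\le 2a\,\omega(u)$. Let $T$ be the set of tickets. Let $T^+(\xi)$ and $T^-(\xi)$ be the sets of *good* and *bad* tickets, whose contexts lie in $\mathrm{Good}(\xi)$ and $\mathrm{Bad}(\xi)$, respectively. If $\xi$ has positive support, then

$$|T^+(\xi)|\ge 2a\qquad\text{and}\qquad \mathrm{pow}(\xi)=\frac{|T^+(\xi)|}{|T^+(\xi)|+|T^-(\xi)|}.$$

Encode tickets by bit strings of one polynomial length $\ell$, and let $N=2^\ell$. Let $h$ be a uniformly random affine map from $\mathrm{GF}(2)^\ell$ to itself, with values read as integers in $\{0,\dots,N-1\}$. The values $h(t)$ are uniform and pairwise independent.

**The test.** If $\xi$ has positive support, let $\tau(\xi)$ be the $a$-th smallest hash value of a good ticket, counted with multiplicity. Then $\xi$ *passes under $h$* if at most $b$ bad tickets $t$ satisfy $h(t)<\alpha\,\tau(\xi)$. Candidates of support $0$ do not pass.

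**Lemma 4.3** *For every $h$, the candidates that pass under $h$ form a closed family.*

**Proof.** Let $\xi$ pass and let $\xi'$ dominate $\xi$. By Lemma 4.1(a), $T^+(\xi')\supseteq T^+(\xi)$, so $\tau(\xi')\le\tau(\xi)$. Also $T^-(\xi')\subseteq T^-(\xi)$. Thus every ticket counted against $\xi'$ is counted against $\xi$. □

Although the test mentions bad tickets and the first $a$ good ones, it can be verified without showing that anything fails to be a cause.

**Lemma 4.4** *A candidate $\xi$ passes under $h$ iff there is a set $S$ of $a$ good tickets such that*

$$\bigl|\{t\in T-S \mid \xi\text{ holds in the context of }t,\ h(t)<\alpha\max h(S)\}\bigr|\le b. \tag{1}$$

*Hence passing is a $\Sigma_2^P$ predicate, with $a$ given in unary.*

**Proof.** If $\xi$ passes, let $S$ consist of $a$ good tickets with smallest hash values. Then $\max h(S)=\tau(\xi)$. As $\alpha\le1$, every good ticket with hash value below $\alpha\tau(\xi)$ lies in $S$. So only bad tickets are counted in (1), and (1) holds.

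Conversely, any such $S$ shows that the support is positive and that $\tau(\xi)\le\max h(S)$. Every bad ticket with hash value below $\alpha\tau(\xi)$ is therefore counted in (1).

For the complexity bound, guess $S$. That each of its members is good is a $\Sigma_2^P$ condition, by Theorem 2.1. Condition (1) is in co-NP, because a violation consists of $\lfloor b\rfloor+1$ distinct tickets with a polynomial-time property. □

**Lemma 4.5** *If $\mathrm{pow}(\xi)\ge\alpha$, then $\xi$ passes with probability at least $4/5$. If $\mathrm{pow}(\xi)<(1-\varepsilon)\alpha$, then it passes with probability at most $1/5$.*

**Proof.** For $S\subseteq T$ and real $\theta\in[0,N]$, let $S[\theta]$ be the number of $t\in S$ with $h(t)<\theta$. Its mean is $\mu=|S|\lceil\theta\rceil/N$, so

$$|S|\theta/N\le\mu\le|S|\theta/N+1.$$

By pairwise independence, its variance is at most $\mu$. Chebyshev's inequality gives the following for every $m\le2a$:

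$$\mu\le m\ \Rightarrow\ \Pr\bigl[S[\theta]\ge m+\gamma a\bigr]\le 1/10, \tag{2}$$

$$\mu\ge m\ \Rightarrow\ \Pr\bigl[S[\theta]\le m-\gamma a\bigr]\le 1/10. \tag{3}$$

Indeed, with $d=|\mu-m|$, either probability is at most

$$\frac{2a+d}{(\gamma a+d)^2}\le\frac{2/\gamma}{\gamma a+d}\le\frac{2}{\gamma^2a}=\frac1{10}.$$

We may assume that $\xi$ has positive support. Write $T^\pm=T^\pm(\xi)$, and note that $\gamma a\ge1$.

*Case $\mathrm{pow}(\xi)\ge\alpha$.* Here $\alpha|T^-|\le(1-\alpha)|T^+|$. Let $\theta=(1+\gamma)aN/|T^+|$, which is at most $N$.

The mean of $T^+[\theta]$ is at least $(1+\gamma)a$. The mean of $T^-[\alpha\theta]$ is at most
$$(1+\gamma)(1-\alpha)a+1\le(1-\alpha+2\gamma)a.$$
By (3) and (2), with probability at least $4/5$ we have

$$T^+[\theta]>a\qquad\text{and}\qquad T^-[\alpha\theta]<(1-\alpha+3\gamma)a\le b. \tag{4}$$

Then $\tau(\xi)<\theta$, and $\xi$ passes.

*Case $\mathrm{pow}(\xi)<(1-\varepsilon)\alpha$.* Here

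$$\frac{\alpha|T^-|}{|T^+|}=\frac{\alpha}{\mathrm{pow}(\xi)}-\alpha>1-\alpha+10\gamma .$$

Let $\theta=(1-2\gamma)aN/|T^+|$. The mean of $T^+[\theta]$ is at most $(1-\gamma)a$. Since $1-\alpha+10\gamma\le2$, the mean of $T^-[\alpha\theta]$ is at least
$$(1-2\gamma)(1-\alpha+10\gamma)a\ge(1-\alpha+6\gamma)a.$$
By (2) and (3), with probability at least $4/5$ we have $T^+[\theta]<a$ and $T^-[\alpha\theta]>b$. Then $\tau(\xi)\ge\theta$, and $\xi$ does not pass. □

### 4.3 GENERATING EXPLANATIONS

**Theorem 4.6** *Given an instance, a rational $\alpha\in(0,1]$, and $\varepsilon,\delta$, a randomized algorithm without oracle computes an $\exists\forall$ quantified Boolean formula whose free variables encode a candidate. Its time is polynomial in $n$, the length of $\alpha$, $1/\varepsilon$, and $\log(1/\delta)$. The family $\mathcal F$ of candidates satisfying the formula has the following properties.*

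*(a) For all random choices, $\mathcal F$ is closed. Hence each of its minimal members is a partial explanation or is known.*

*(b) With probability at least $1-\delta$, it contains every $\xi$ with $\mathrm{pow}(\xi)\ge\alpha$ and no $\xi$ with $\mathrm{pow}(\xi)<(1-\varepsilon)\alpha$.*

**Proof.** Let $r$ be the least odd integer with $r\ge8(n+\lceil\log_2(1/\delta)\rceil)$. Draw $h_1,\dots,h_r$ independently. Let $\mathcal F$ consist of the candidates that pass under more than half of them.

Part (a) follows from Lemma 4.3 and Corollary 4.2.

For (b), fix a candidate of either kind. By Lemma 4.5, each test errs on it with probability at most $1/4$. By Hoeffding's inequality, the majority errs with probability at most $e^{-r/8}\le2^{-n}\delta$. A union bound over all candidates gives (b).

To verify $\xi\in\mathcal F$, guess a majority of the indices and apply Lemma 4.4 to each. This is a $\Sigma_2^P$ predicate, which the Cook–Levin construction turns into the required formula. □

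**Corollary 4.7** *Let no variable in $X$ be known. Given $\alpha,\varepsilon,\delta$, a randomized algorithm with a $\Sigma_2^P$ oracle lists partial explanations, shortest first. With probability at least $1-\delta$, all of them have power at least $(1-\varepsilon)\alpha$, and every $\alpha$-partial explanation contains one of them. The time until the next output, or until termination, is polynomial in the parameters of Theorem 4.6 and the number of outputs so far.*

**Proof.** Use the oracle and prefix search to find, repeatedly, a shortest member of $\mathcal F$ that contains no earlier output. A proper subconjunction in $\mathcal F$ would be a shorter such member, so each output is minimal in $\mathcal F$. At termination, every member of $\mathcal F$ contains an output. Now apply Theorem 4.6 and Corollary 4.2. □

**Theorem 4.8**

*(a) If no variable in $X$ is known, Near-Best Explanation is solvable with a $\Sigma_2^P$ oracle, and hence with an oracle for weak causes.*

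*(b) If no variable in $X$ is known and $M$ is binary, Near-Best Explanation with Support Bound is solvable with an NP oracle.*

*(c) If $O(\log n)$ variables in $X$ are known, Near-Best Explanation is solvable with a $\Sigma_3^P$ oracle, and with a $\Sigma_2^P$ oracle if $M$ is binary.*

**Proof.** (a) Let $J=2n/\varepsilon$ and $\alpha_j=(1-\varepsilon/2)^j$ for $0\le j\le J$. Apply Theorem 4.6 to each $\alpha_j$, with accuracy $\varepsilon/2$ and error probability $\delta/(J+1)$, to obtain families $\mathcal F_j$. Using the oracle, return a shortest member of the first nonempty family, or "none" if all are empty. By Corollary 4.2, any candidate returned is a partial explanation.

Suppose that $\mathrm{opt}>0$, and that all families satisfy Theorem 4.6(b), which has probability at least $1-\delta$. Since $\mathrm{opt}\ge2^{-n}\ge\alpha_J$, there is a least $j$ with $\alpha_j\le\mathrm{opt}$. Then $\alpha_j\ge(1-\varepsilon/2)\,\mathrm{opt}$, and $\mathcal F_j$ is nonempty. The output lies in some $\mathcal F_i$ with $i\le j$. Its power is therefore at least $(1-\varepsilon/2)\alpha_i\ge(1-\varepsilon)\,\mathrm{opt}$.

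(b) For each hash function $h$, order the tickets by the pair $(h(t),t)$. Let $L$ consist of the first $40a/\rho$ tickets, or of all tickets if there are fewer. Binary search with an NP oracle computes $L$. Strengthen the test by also requiring that $L$ contain at least $a$ good tickets. By Lemma 4.1(a), Lemma 4.3 remains true.

The strengthened test holds iff (1) holds for some set $S\subseteq L$ of $a$ good tickets. For the forward direction, take the first $a$ good tickets. For any $S\subseteq L$, every ticket counted in (1) precedes a member of $S$ and so lies in $L$. Hence (1) can be checked in polynomial time from $L$. Being good is in NP by Theorem 2.1, so the strengthened test is in NP, given $L$.

Now let $\mathrm{pow}(\xi)\ge\alpha$ and let $\xi$ have support at least $\rho$. For the threshold $\theta$ in (4), the mean of $T[\theta]$ is at most $(1+\gamma)a/\rho+1\le2a/\rho$. By Markov's inequality, $L$ contains all tickets with hash value below $\theta$, except with probability $1/20$. Together with (4), this shows that $\xi$ passes the strengthened test with probability at least $3/4$. The bound for candidates of low power is unaffected. Take majorities as in Theorem 4.6 and proceed as in (a), with $\mathrm{opt}_\rho$ in place of $\mathrm{opt}$.

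(c) Call $\xi$ *informative* if no known candidate dominates it. Informative candidates are not known, and every partial explanation is informative. By transitivity, a candidate that dominates an informative one is informative. Thus the informative members of $\mathcal F_j$ form a closed family whose minimal members are partial explanations. The argument of (a) applies to these families.

It remains to test informativeness. The known variables and their values are found with NP queries. There are only polynomially many known candidates $\xi'\subseteq\xi$. For each, guess a context in $\mathrm{Bad}(\xi')-\mathrm{Bad}(\xi)$ and check it with two weak-cause queries. This is in $\Sigma_3^P$, and in $\Sigma_2^P$ for binary models. □

The bounds for general models use only three facts about weak causes: they hold in the context, they are nonempty, and they are recognizable in $\Sigma_2^P$. These upper bounds therefore remain valid if AC2 is replaced by its updated version [13, 1] or its modified version [12].

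### 4.4 EXACT OPTIMIZATION AND LOWER BOUNDS

Let $\sigma$ and $\chi$ be propositional formulas over a set $U$ of bits, and let $A=\{A_1,\dots,A_k\}\subseteq U$. Assume that $\sigma$ entails $\chi$, and that $\chi$ is satisfiable but not valid. Define a binary model with endogenous variables $A'_1,\dots,A'_k,G,Y$ by

$$F_{A'_i}=A_i,\qquad F_G=\chi,\qquad F_Y=G\vee\neg\sigma .$$

Let $X=\{A_1',\dots,A_k',G\}$, let $\phi$ be $Y=1$, and let $P$ be uniform on $\mathcal C=D(U)$. Then $\phi$ holds everywhere, and no variable in $X$ is known.

**Lemma 4.9** *In this instance, a candidate without the conjunct $G=1$ has support $0$. If $\xi$ contains $G=1$ and prescribes the partial assignment $p$ to $A$, then $\mathrm{pow}(\xi)=P(\sigma\mid\chi\wedge p)$, read as $0$ if the condition has probability $0$.*

**Proof.** Let $\xi$ hold under $u$. No witness for AC2 has $Y\in W$, since (a) and (b) would conflict. If $\sigma(u)$ is false, then $Y$ is constantly $1$ and (a) fails. If $\xi$ omits $G$, then changing its variables does not affect $Y$, and (a) again conflicts with (b). In the remaining case, $\sigma(u)$ is true and $\xi$ contains $G=1$. Then $W=\emptyset$ and setting $G$ to $0$ witness AC2. □

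**Theorem 4.10** *Explanatory Power is in $\mathrm{FP}^{\#\mathrm P}$ and is #P-hard under Turing reductions. $\alpha$-Partial Explanation Existence is $\mathrm{NP}^{\mathrm{PP}}$-complete. Hardness holds for binary models with no known variable in $X$.*

**Proof.** The weights of $\mathrm{Good}(\xi)$ and $\mathrm{Bad}(\xi)$ count pairs $(u,i)$ that satisfy predicates in PH. So $\mathrm{pow}$ is in $\mathrm{FP}^{\#\mathrm P}$ [22]. By Lemma 4.1(b), being a partial explanation is in $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$. Guessing $\xi$ gives the $\mathrm{NP}^{\mathrm{PP}}$ bound.

For hardness, we use the $\mathrm{NP}^{\mathrm{PP}}$-complete problem E-MAJSAT [16]. Given $\psi(A,B)$ with $B\neq\emptyset$, it asks whether some assignment to $A$ makes $\psi$ true for more than half of the assignments to $B$.

Take a new bit $E$, and let $\chi=E$ and $\sigma=E\wedge\psi$. The powers in Lemma 4.9 are the numbers $P(\psi\mid p)$. By averaging, their maximum is attained at a total assignment $p$, and it equals $\mathrm{opt}$ by Corollary 4.2. Hence the answer is positive iff $\mathrm{opt}\ge\frac12+2^{-|B|}$.

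If $A=\emptyset$ and $\psi$ is satisfiable, then $G=1$ is a partial explanation of power $P(\psi)$. Counting the models of satisfiable formulas is #P-hard. □

**Theorem 4.11** *The following hold even if $\phi$ is primitive and $P$ is uniform on $\mathcal C=D(U)$.*

*(a) For binary models with no known variable in $X$, it is $\Sigma_2^P$-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}\le2^{-s}$, where $s\ge1$ is given in unary.*

*(b) With no known variable in $X$, it is $\Sigma_2^P$-hard to distinguish $\mathrm{opt}_{1/2}=1$ from $\mathrm{opt}=0$, and NP-hard for binary models.*

*(c) With one known variable in $X$, it is $\Sigma_3^P$-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}=0$.*

*No oracle in Table 2 can be lowered by a level unless PH collapses.*

**Proof.** For (a), consider $\Phi=\exists A\forall B\,\psi$. We may assume that $\psi$ is satisfiable, by disjoining a new universal variable. Add $|A|+|B|+s$ new bits. Let $\sigma$ say that all of them are $0$, and let $\chi=\sigma\vee\neg\psi$.

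Apply Lemma 4.9. If every extension of $p$ satisfies $\psi$, the power is $1$. Otherwise $P(\chi\mid p)\ge2^{-|A|-|B|}$, while $P(\sigma\mid p)=2^{-|A|-|B|-s}$, so the power is at most $2^{-s}$. With Corollary 4.2, this proves (a). Parts (b) and (c) are proved in Appendix A.

For the last assertion, run an algorithm for the respective problem with $\varepsilon=1/2$ and $\delta=1/3$. On the instances of (b) and (c), accept iff it returns a candidate. On those of (a), with $s=2$, accept iff it returns a candidate such that all extensions of its assignment $p$ satisfy $\psi$. This takes one NP query. In each case a lower oracle would give $\Sigma_{k+1}^P\subseteq\mathrm{BPP}^{\Sigma_k^P}$ for some $k\le 2$. □

The next result, also proved in Appendix A, shows why the test must choose its tickets separately for each candidate.

**Proposition 4.12** *For each $k\ge2$, there is a binary instance of size polynomial in $k$, with $2^k$ contexts and no known variable in $X$, in which exactly one candidate has power above $2^{-k}$. This candidate is an explanation. It is not a partial explanation relative to any subset of fewer than $2^k-1$ contexts, under any distribution.*

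### 4.5 BOUNDED TREEWIDTH

A *$k$-network* is an instance given in the following form.

- Every variable in $U\cup V$ has at most $k$ values, and every $F_Y$ is a table with at most $k$ arguments.
- The causal graph on $U\cup V$, with directions ignored, has treewidth at most $k$.
- The event $\phi$ is primitive, and $\mathcal C$ consists of all contexts that satisfy a given conjunction of primitive events including $\phi$.
- $P$ is a product distribution with given rational marginals, conditioned on $\mathcal C$.

**Theorem 4.13** *For fixed $k$, a deterministic algorithm without oracle, given a $k$-network and $\varepsilon$, returns a partial explanation of power at least $(1-\varepsilon)\,\mathrm{opt}$ or correctly reports that none exists. Its time is polynomial in $n$ and $1/\varepsilon$.*

**Proof.** View the network as a relational structure on $U\cup V$. Binary relations give the $j$-th parent, for $j\le k$. Finitely many unary relations give the domains, the tables, $U$, $X$, $\phi$, and the observations. This structure has treewidth at most $k$.

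A partial assignment is a tuple of $k$ disjoint sets. That an assignment solves the equations under a given context and intervention is first-order in such sets. Conditions AC1 and AC2 quantify only over partial assignments. Hence the following are definable in monadic second-order logic (MSO):

1. $\xi$ is a candidate that is not known and is dominated by no other candidate;
2. $u\in\mathrm{Good}(\xi)$;
3. $u\in\mathrm{Good}(\xi)\cup\mathrm{Bad}(\xi)$.

We use the standard translation into tree automata [2, 4, 10]. From a structure of bounded treewidth, it computes in polynomial time a labeled binary tree $\mathcal T$ and an injection of the elements into its nodes. Every MSO formula with free set variables is then evaluated by a fixed deterministic bottom-up automaton, once each element's node is marked with the sets containing that element. Let $\mathcal A$ be the automaton for 1. Let $\mathcal B$, with state set $Q$, be the product of the automata for 2 and 3.

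A *pattern* $\pi$ at a node $v$ specifies the part of $\xi$ in the subtree of $v$. Let $q(\pi)$ be the state of $\mathcal A$ at $v$. Let $p(\pi)\in[0,1]^Q$ be the distribution of the state of $\mathcal B$ at $v$, when the exogenous variables are drawn from the unconditioned product distribution.

Suppose that $\pi$ consists of patterns $\pi_1,\pi_2$ at the children and a mark at $v$. Then $q(\pi)$ is determined by $q(\pi_1)$, $q(\pi_2)$, and the mark. By independence,

$$p(\pi)_s=\sum_{s_1,s_2\in Q}c_{s,s_1,s_2}\;p(\pi_1)_{s_1}\,p(\pi_2)_{s_2}, \tag{5}$$

with nonnegative coefficients that depend only on $v$ and its mark.

Let $\eta=\varepsilon/(2|\mathcal T|)$. Divide $[0,1]$ into the cell $\{0\}$ and the cells $((1+\eta)^{-j-1},(1+\eta)^{-j}]$ for $j\ge0$. Two patterns are *similar* if they have the same $q$ and their vectors $p$ lie coordinatewise in the same cells. All coordinates are multiples of $1/\Delta$, where $\Delta$ is the product of the denominators in the input. So there are $O((3+\log_{1+\eta}\Delta)^{|Q|})$ similarity classes, which is polynomial.

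Process $\mathcal T$ bottom-up. At each node, combine the stored patterns of the children with all possible marks, and store one result from each class. Let $n_v$ be the size of the subtree of $v$. By (5) and induction, every pattern $\pi$ at $v$ has a stored pattern $\pi'$ with $q(\pi')=q(\pi)$ and, coordinatewise,

$$(1+\eta)^{-n_v}\,p(\pi)\le p(\pi')\le(1+\eta)^{n_v}\,p(\pi).$$

Indeed, the factors of the two children multiply, and choosing a representative adds one factor $1+\eta$.

At the root, $\mathrm{pow}$ is a ratio of two sums of coordinates, since the probability of $\mathcal C$ cancels. Thus an optimal partial explanation has a stored counterpart that $\mathcal A$ accepts and whose power is at least

$$(1+\eta)^{-2|\mathcal T|}\,\mathrm{opt}\ge e^{-\varepsilon}\,\mathrm{opt}\ge(1-\varepsilon)\,\mathrm{opt}.$$

Return an accepted stored candidate of largest positive power, if there is one. It is a partial explanation by Lemma 4.1(b). □

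## 5 RELATED WORK AND CONCLUSION

The closest work is that of Eiter and Lukasiewicz. Their complexity analysis [8] concerns exact problems, and their tractable cases [9] take the contexts as a list. They suggested in [8] that explanatory power may be much harder than computing a probability in a belief network. By Theorem 4.10, the two are equivalent under Turing reductions, and exact optimization has the complexity of marginal MAP [17].

Aleksandrowicz et al. [1] and Halpern [12] classify causality under later definitions. Urbaniak et al. [23] recently obtained a scalable method by replacing the search for causal witnesses with a different, sampled score. We know of no earlier algorithm that approximates the best partial explanation over succinct contexts with a guarantee.

Probabilistic explanations of classifiers are a related notion, in which minimality refers to a fixed probability threshold. Finding short ones is $\mathrm{NP}^{\mathrm{PP}}$-hard [24]. Izza, Meel, and Marques-Silva [15] use sampling and approximate counting to obtain locally minimal ones. Subercaseaux, Arenas, and Meel [20] obtain shortest ones for linear models by perturbing the threshold. In our setting, minimality may depend on single contexts of arbitrarily small probability, and it is guaranteed with certainty.

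Several of our tools are established. Approximate counting by hashing goes back to Stockmeyer [19]. Estimation from the $a$-th smallest hash value appears in [3] and is combined with NP oracles in [18]. Counts are maximized approximately with NP oracles in [11, 25], where [25] also takes a majority of hash tests inside the query. The rounding in Theorem 4.13 follows de Campos's scheme for MAP [5]. What we add is the reduction of minimality to closure under domination, together with a ratio test that is exactly closed and uses the cause predicate only positively.

In summary, over variables whose values are not yet known, generating a near-best explanation is equivalent to deciding a weak cause, under randomized polynomial-time Turing reductions. We have not determined the optimal oracle for approximation with arbitrarily many known variables, or whether randomization can be avoided. The degree of the polynomial in Theorem 4.13 grows very quickly with $k$, and a practical version of that algorithm remains to be found.

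## A APPENDIX: REMAINING PROOFS

We use the following construction from [7] and [8, Appendix A.2]. For disjoint nonempty sets $A,B$ of propositional variables, one can build in polynomial time a model $M_0$ whose equations mention no exogenous variable. It has a binary variable $K$ with $F_K=0$. For each formula $\psi(A,B)$, one can build in polynomial time an event $\phi_\psi$, true in $M_0$, such that $K=0$ is a weak cause of $\phi_\psi$ iff $\exists A\forall B\,\psi$ is valid.

In all constructions below, the event to be explained is $Y=1$, and it holds in all contexts. A witness for AC2 never has $Y\in W$, and AC2(b) holds automatically when $Y\in Z$.

**Proof of Theorem 4.11(b).** Add an exogenous bit $E$ to $M_0$ and change the equation of $K$ to $F_K=E$. Add a variable $Y$ that is $1$ iff $E=1$ or $\phi_\psi$ holds. Let $X=\{K\}$. The variable $K$ is not known.

Under $E=1$, no candidate is a weak cause. Under $E=0$, the candidate $K=0$ is a weak cause of $Y=1$ iff it is a weak cause of $\phi_\psi$ in $M_0$. Hence $K=0$ is an explanation of support $1/2$ if $\exists A\forall B\,\psi$ is valid, and $\mathrm{opt}=0$ otherwise.

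For the binary case, replace $M_0$ by the model on binary variables $A\cup\{K\}$ whose equations are all constantly $0$. For a formula $\psi(A)$, let $\phi_\psi$ be $K=0\vee\neg\psi$. For the candidate $K=0$, AC2(b) always holds, and AC2(a) can be met iff $\psi$ is satisfiable. The same extension gives NP-hardness. □

**Proof of Theorem 4.11(c).** Deciding the validity of $\Phi=\exists H\,\neg\exists A\forall B\,\psi(H,A,B)$ is $\Sigma_3^P$-complete. Add to $M_0$ an exogenous bit $E$ and the set $H$ of exogenous bits. Add binary endogenous variables $I,J,Y$ with $F_I=E$ and $F_J=0$. Write $\psi[d]$ for $\psi$ with $H$ set to $d$, and define $Y$ as follows.

- If $E=0$, then $Y=1$ iff $K=0$.
- If $E=1$ and $H=d$, then $Y=1$ iff $J=0\vee(I=0\wedge\phi_{\psi[d]})$.

Let $X=\{K,I\}$. Only $K$ is known in $X$.

Under $E=0$, the candidates that are weak causes are $K=0$ and $K=0\wedge I=0$.

Under $E=1$ and $H=d$, AC2(a) forces $J\in W$ with value $1$. Since the actual value of $I$ is $1$, AC2(b) then forces $I\in W$ with value $0$. So no weak cause mentions $I$. With these two settings, $Y=1$ is equivalent to $\phi_{\psi[d]}$. Hence $K=0$ is a weak cause iff $\exists A\forall B\,\psi[d]$ is valid.

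The only candidate of positive support that is not known is therefore $\xi=(K=0\wedge I=0)$, and $\mathrm{Bad}(\xi)=\emptyset$. The empty candidate and $I=0$ both have bad contexts. By Lemma 4.1(b), $\xi$ is a partial explanation iff $K=0$ has a bad context, that is, iff $\Phi$ is valid. Its power is then $1$. □

**Proof of Proposition 4.12.** Let $[k]=\{1,\dots,k\}$. There is one context $u_S$ for each $S\subseteq[k]$, of weight $2^{2k(k-|S|)}$. The endogenous variables are $X=\{X_1,\dots,X_k\}$, $J$, and $Y$. Under $u_S$, we have $J=0$, and $X_i=1$ iff $i\in S$. Define $Y$ as follows.

- If $S=[k]$, then $Y=1$ iff all $X_i$ are $1$.
- If $S\ne[k]$, then $Y=1$ iff either $J=0$, or exactly one $X_i$ is $0$ and its index belongs to $S$.

Under $u_{[k]}$, every nonempty candidate that holds is a weak cause. Now let $S\neq[k]$, and consider a candidate with index set $R$ that holds under $u_S$. We claim that it is a weak cause iff $\emptyset\ne R\subsetneq S$.

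A witness must set $J=1$. Then AC2(b) requires that all $X_i$ with $i\notin S$, and one with $i\in S$, differ from their actual values. These indices lie outside $R$, so $R\subsetneq S$. Conversely, let $\emptyset\ne R\subsetneq S$. Set $J=1$, set one $X_i$ with $i\in S-R$ to $0$, and set all other $X_i$ with $i\notin R$ to $1$. Then AC2(b) holds, and setting the candidate's variables to $0$ gives AC2(a).

Thus the candidates of positive support are $\xi_R=\bigwedge_{i\in R}X_i=1$ for $R\ne\emptyset$. For $R\ne[k]$, we have

$$\mathrm{Bad}(\xi_R)=\{u_R\},\qquad \mathrm{Good}(\xi_R)=\{u_S\mid S\supsetneq R\},$$

and hence $\mathrm{pow}(\xi_R)\le2^k\cdot2^{-2k}=2^{-k}$. The candidate $\xi_{[k]}$ has no bad context and is an explanation.

If $u_{[k]}$ is deleted, then $\xi_{[k]}$ has support $0$. If some $u_R$ with $\emptyset\neq R\ne[k]$ is deleted, then $\xi_R$ dominates it. So all $2^k-1$ contexts $u_R$ with $R\neq\emptyset$ are needed. □
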